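\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ct}{^\dagger}
\newcommand{\ugrp}{\mathbb{U}}
\newcommand{\haar}{\mathcal{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fourier Decay along Lightcones and the $\Theta(4^n)$ Uniform Mixing Depth of Haar Random Brickwork Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

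\begin{abstract}
We determine, up to a constant factor, the depth at which an $n$-qubit brickwork circuit of independent Haar random two-qubit gates has a density within $1\pm\eps$ of the Haar density at every point of the unitary group. For fixed $\eps$ and in any fixed geometric dimension, this depth is $\Theta(4^n)$, a factor of $n$ above the parameter-counting bound. The upper bound needs no geometry: any fixed connected pattern of independent Haar random gates is pointwise close to Haar after $O(4^n)$ repetitions.

The main tool is a power-law decay bound for the Fourier coefficients of a circuit of independent Haar random gates. Its exponent is an absolute constant, and it holds on any fixed architecture in which the lightcone of some output qubit contains all input qubits. Consequences include:
\begin{itemize}
\item For fixed $\eps$, depth $\Theta(4^n)$ is necessary and sufficient for the brickwork circuits above to be unitary $t$-designs with relative error $\eps$ for all $t$ at once;
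\item Together with the spectral gap of Baer and Haah, pointwise convergence of the open one-dimensional brickwork circuit has a cutoff whose window is a constant number of layers.
\end{itemize}
\end{abstract}

\section{Introduction}

Random quantum circuits were proposed as a physical way to sample from the Haar measure on the unitary group \cite{EWSLC03}. Emerson, Livine and Lloyd \cite{ELL05} studied this proposal in its literal form, namely uniform convergence of the probability density of the circuit. They gave conditions under which it takes place, without determining how long it takes as a function of the number of qubits.

Most later work asks for less. A unitary $t$-design has to reproduce only the averages of polynomials of degree $t$, and there are now very good bounds on the depth at which random circuits form designs \cite{HL09,BHH16,CHH24,SHH24,BH26}. These bounds diverge as $t\to\infty$. At any given depth, they say nothing about sufficiently small regions of the group, where the circuit might be far more likely to land than a Haar random unitary, or might never land at all.

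In this work we find the order of the depth at which all such discrepancies disappear. Call a piece of a circuit \emph{spanning} if, inside that piece, the backward lightcone of some output qubit contains all $n$ input qubits. An architecture has $R$ \emph{rounds} if $R$ spanning pieces can be cut from it, one after another (Definition~\ref{def:rounds}). Our main theorem is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Consider a circuit on $n\geq2$ qubits whose gates are independent and Haar random, and whose fixed architecture has $R\geq C\cdot4^n$ rounds. Then the unitary it implements has a continuous density $f$ with respect to the Haar measure on $\ugrp(2^n)$, and
\[
\sup_{U\in\ugrp(2^n)}|f(U)-1|\leq\exp\big(-c\,(4/15)^nR\big).
\]
\end{theorem}

In a periodic architecture, almost every period contributes a round, even when lightcones take many periods to cross the system. This gives matching bounds for the standard models.

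\begin{theorem}\label{thm:tight}
Consider a depth-$D$ circuit of independent Haar random two-qubit gates on $n\geq 2$ qubits. Suppose that its architecture repeats a fixed pattern of $L$ layers whose gates connect all the qubits. Then, for absolute constants $C,c>0$:
\begin{enumerate}
\item If $D\geq CL\cdot4^n$, the circuit has a continuous density $f$ with $\sup|f-1|\leq\exp(-c\,(4/15)^nD/L)$.
\item If $q\in(1,\infty]$ and $D<(1-1/q)(4^n-4)/12$, the circuit has no density in $L^q$.
\end{enumerate}
In particular, for brickwork circuits in a fixed geometric dimension, and for fixed $\eps>0$ and $q\in(1,\infty]$, the least depth with $\|f-1\|_{L^q}\leq\eps$ is $\Theta(4^n)$.
\end{theorem}

We add a few comments on these statements.
\begin{itemize}
\item The constants in Theorem~\ref{thm:main} depend neither on the architecture nor on the sizes of the gates. At $R=C\cdot 4^n$ the error is already doubly exponentially small in $n$.
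\item A brickwork circuit has as many parameters as $\ugrp(2^n)$ at depth $\Theta(4^n/n)$. Pointwise convergence takes $n$ times longer because \emph{every cut} of the qubits must be crossed by $\Omega(4^n)$ gates (Proposition~\ref{prop:lower}).
\item The architecture has to be fixed. If the gate positions are random and some qubit stays idle with positive probability, then the averaged distribution has no density at all. Theorem~\ref{thm:main} still applies to each outcome of the positions that has enough rounds.
\end{itemize}

\paragraph{Implications for typicality.}
Fefferman, Ghosh and Zhan \cite{FGZ24} pointed out that low moments can miss the typical behavior of a random circuit, and introduced anti-concentration of the gates as a way to recover it. Theorem~\ref{thm:main} is the strongest comparison of this kind with the Haar measure. Once $|f-1|\leq\eps$, every measurable event, however rare, has its Haar probability up to a factor $1\pm\eps$. This covers small-ball probabilities of polynomials of any degree, eigenvalue repulsion at any scale, and experiments with unlimited queries and postselection. For $\eps<1$ it also shows that the architecture implements every unitary exactly, since the set of implementable unitaries is closed and has full measure.

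\subsection{Applications}

\subsubsection{Designs of all orders}
The constant spectral gap of \cite{BH26} makes the one-dimensional brickwork circuit a $t$-design with relative error $\eps$ at depth $O(nt+\log\eps^{-1})$. We show that the required depth eventually stops growing with $t$, and find the order of its limit.

\begin{theorem}\label{thm:design}
Fix $\eps\in(0,1)$ and the period $L$. For the circuits in Theorem~\ref{thm:tight}, the least depth at which the circuit is a unitary $t$-design with relative error $\eps$ for every $t\geq1$ is $\Theta(4^n)$.
\end{theorem}

\subsubsection{Cutoff with a constant window}
In one dimension the transition is abrupt: it comes after exponentially many layers, and then takes only constantly many.

\begin{theorem}\label{thm:cutoff}
Let $\Delta(D)=\|f_D-1\|_{L^\infty}$, where $f_D$ is the density of the depth-$D$ brickwork circuit of independent Haar random gates on an open chain of $n\geq3$ qubits, and let $\Delta(D)=\infty$ if there is no density. There are absolute constants $\gamma,C>0$ and integers $D_n$ with
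\[
\big(\tfrac29-o(1)\big)4^n\leq D_n\leq C\cdot4^n
\]
such that $\Delta(D_n+s)\leq e^{-\gamma s}$ for all $s\geq0$, and $\Delta(D_n-s)\geq e^{\gamma(s-3)}$ for all $3\leq s<D_n$.
\end{theorem}

This is the only result in the paper whose proof uses \cite{BH26}. We do not determine the leading constant of $D_n$; the value $2/9$ is a natural guess.

\subsection{Main Technical Tool: Fourier Decay along Lightcones}

Let $\mu$ be the distribution of the circuit. Its Fourier coefficient at an irreducible representation $\rho$ of $\ugrp(2^n)$ is the matrix $\widehat\mu(\rho)=\E_{U\sim\mu}\,\rho(U)$. The role of the squared frequency is played by the Casimir eigenvalue $\omega_\rho$, which we normalize as a sum over Pauli operators (Section~\ref{sect:prelim}). A spectral gap bounds all nontrivial coefficients by a single number less than one. To sum the Fourier series of a density, we need the coefficients to tend to zero at a definite rate.

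\begin{theorem}\label{thm:decay}
Let $p=1/320$. There is an absolute constant $K\geq1$ such that every spanning circuit of independent Haar random gates on $n\geq2$ qubits satisfies
\[
\|\widehat\mu(\rho)\|^2\leq\Big(1+\frac{\omega_\rho}{K\cdot15^n}\Big)^{-p}
\]
for every irreducible representation $\rho$ of $\ugrp(2^n)$.
\end{theorem}

Unlike Theorem~\ref{thm:main}, this is a statement about small circuits. It applies, for example, to a binary tree of $n-1$ gates and depth $\lceil\log_2n\rceil$. Two features make the resulting mixing bound tight: the exponent $p$ does not depend on $n$, and the base $15$ is smaller than $16$. We have not optimized either number.

\subsection{Related Works}

Our starting point is the scrambling bound of \cite{FGZ24}. It shows that a change in one input qubit remains visible at an output qubit, by bounding a negative moment of the fraction of the signal that survives each gate. We take this idea from their work. We need it for a signal spread over all the qubits, with an explicit loss per qubit, and in a setting where the components of the signal do not commute. We therefore prove the required estimates directly, and do not invoke their anti-concentration inequality or the dimension-free one in \cite{AHS26}.

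Beyond designs, convergence of random circuits has been shown in Wasserstein distance \cite{BHH16} and in the sense of equidistribution at a prescribed scale \cite{OKHH24}. In both cases the depth diverges as the scale shrinks. The spectral gap of the one-dimensional brickwork circuit is constant, uniformly over all representations \cite{BH26}; see also \cite{DF26}. A single output probability is close to its Porter--Thomas distribution in total variation at polynomial depth \cite{Hun26,SH26}. To our knowledge, no upper bound of the form $2^{O(n)}$ was available for pointwise convergence of the whole unitary.

For Kac's walk on the rotation group, the total variation mixing time has recently been bounded within a logarithm of the dimension of the group \cite{PS26}, and then within a constant factor of it \cite{Liu26,Jia26}. A total variation argument may discard a rare set of degenerate trajectories. A pointwise bound cannot, and in our problem such trajectories account for the extra factor of $n$.

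At a qualitative level, smoothing by convolution of measures on generating submanifolds is classical \cite{RS88}, and it has an algebraic counterpart \cite{GH21}. Fourier decay with dimension-independent exponents is known for word measures on unitary groups \cite{AGL24}. Word measures are conjugation invariant, which the distribution of a local circuit is not. Our summation over representations follows the method of \cite{DS81}, and our deduction of cutoff from a gap is an instance of the principle in \cite{CS08}.

\section{Technical Overview}

\subsection{From Scrambling to Fourier Decay}
Near a point of the group, a function of high frequency looks like a plane wave. Its wave vector is a large Hermitian operator $\xi$ on the $n$ qubits, and moving through the circuit conjugates $\xi$ by the gates. The phase of the wave depends on a particular gate through the marginal of $\xi$ on the qubits of that gate. When this marginal is large, averaging over the gate cancels the wave. So a wave survives only if $\xi$ stays hidden from all the gates, and scrambling bounds of the type in \cite{FGZ24} say that hiding is unlikely.

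To quantify this, follow the backward lightcone of one output qubit. As time runs forward, the lightcone sheds its qubits one at a time. Each loss multiplies the Pauli weight of $\xi$ inside the lightcone, meaning the sum of its squared coefficients there, by a random fraction. We show that a small negative moment of this fraction is at most that of the constant $1/14$.

\subsection{Why the Loss Must Be Smaller than 16}
The polynomials of degree $t\approx4^n$ on the group form a space of dimension $\exp(\Theta(4^n))$, and their Casimir eigenvalues are of order at least $16^n$. We want $O(4^n)$ rounds to overcome this dimension, so each round should gain a constant factor at that frequency. The loss per qubit must therefore be below $16$. An unspecified constant from a general anti-concentration inequality would not do. We obtain $14$ from the log-concavity of a one-qubit marginal of a random two-qubit operator with fixed spectrum.

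\subsection{Non-Commuting Wave Vectors}
In an actual representation, the Pauli coefficients of $\xi$ are non-commuting operators, and the weight inside a set $A$ of qubits is the Casimir operator $\Omega_A$ of a subgroup. Treating all these coefficients as numbers would introduce errors that are too large. However, a two-qubit gate affects $\Omega_A$ only through $121$ quadratic expressions in the coefficients, whatever the size of $A$. These expressions nearly commute as soon as the weight is much larger than $4^{|A|}$, far below the scale $15^{|A|}$ that matters. We measure them jointly, apply the commutative estimate to the outcome, and absorb the error in the difference between $14$ and $15$.

\section{Preliminaries}\label{sect:prelim}

We write $N=2^n$, and $\haar$ for the Haar probability measure on $\ugrp(N)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line.

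An \emph{architecture} is a sequence $S_1,\ldots,S_m$ of subsets of $[n]$, each of size at least two. The corresponding random circuit is $U=g_m\cdots g_1$, where the $g_l$ are independent and $g_l$ is a Haar random unitary on the qubits in $S_l$. A layer is a collection of disjoint gates.

\begin{definition}\label{def:rounds}
The \emph{backward lightcone} of an output qubit $i$ is obtained by the following scan. Start with $A=\{i\}$. For $l=m,\ldots,1$, if $S_l$ meets $A$, replace $A$ by $A\cup S_l$ and say that gate $l$ is \emph{absorbed}. The architecture is \emph{spanning} if the scan ends with $A=[n]$ for some $i$. It has $R$ \emph{rounds} if, after some exchanges of consecutive disjoint gates, it contains $R$ non-overlapping contiguous subsequences that are spanning.
\end{definition}

\paragraph{Casimir operators.}
Let $\rho$ be a finite-dimensional unitary representation of $\ugrp(N)$. For Hermitian $H$, define the Hermitian operator $L_H$ by $\rho(e^{i\theta H})=e^{i\theta L_H}$, and extend the definition linearly to all matrices. Then
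\[
[L_H,L_{H'}]=L_{[H,H']},\qquad\rho(g)L_H\rho(g)\ct=L_{gHg\ct}.
\]
For $A\subseteq[n]$, let $\mc P_A$ be the set of non-identity Pauli strings supported in $A$, and put
\[
\Omega_A=\sum_{P\in\mc P_A}L_P^2 .
\]
Conjugation by a unitary on $A$ acts orthogonally on the real span of $\mc P_A$. Hence $\Omega_A$ commutes with $\rho(g)$ when $g$ is supported in $A$, and also when $g$ is supported outside $A$. If $\rho$ is irreducible, $\Omega_{[n]}$ is a scalar, which we denote by $\omega_\rho$.

Let $\Pi_S$ be the average of $\rho(g)$ over Haar random unitaries $g$ on $S$. It is the orthogonal projector onto the vectors fixed by all such $g$, and
\[
\widehat\mu(\rho)=\Pi_{S_m}\cdots\Pi_{S_1}.
\]

\paragraph{Irreducible representations.}
We use the following standard facts \cite{GW09}. The irreducible representations $\rho_\lambda$ of $\ugrp(N)$ are indexed by integer sequences $\lambda_1\geq\cdots\geq\lambda_N$. We write $d_\lambda$, $\omega_\lambda$ and $\widehat\mu(\lambda)$ for the dimension, the Casimir eigenvalue and the Fourier coefficient. A Haar random gate carries a uniform global phase, so $\widehat\mu(\lambda)=0$ unless $\sum_i\lambda_i=0$. Call such a $\lambda$ \emph{balanced}, and define its \emph{degree} as $t(\lambda)=\frac12\sum_i|\lambda_i|$. A balanced representation of degree $t$ occurs in $U^{\otimes t}\otimes\overline U^{\otimes t}$, and
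\begin{equation}\label{eq:casimir}
\omega_\lambda=N\Big(\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\Big).
\end{equation}
The factor $N$ appears because Pauli strings have squared Frobenius norm $N$.

\begin{lemma}\label{lem:count}
Every balanced $\lambda$ has $\omega_\lambda\geq N^2t(\lambda)$. Moreover, summing over balanced $\lambda$,
\[
\sum_{t(\lambda)=t}d_\lambda^2\leq\prod_{j=1}^{N^2-1}\Big(1+\frac tj\Big)^2 .
\]
\end{lemma}
\begin{proof}
Since $\sum_j\lambda_j=0$, we have $\sum_j|\lambda_i-\lambda_j|\geq N|\lambda_i|$ for each $i$. So the second sum in \eqref{eq:casimir} is at least $Nt(\lambda)$.

The matrix entries of the representations of degree $t$ are linearly independent functions. Each is a polynomial that is homogeneous of degree $t$ in the entries of $U$, and also in those of $\overline U$. The number of such monomials is $\binom{N^2+t-1}{t}^2$, which equals the stated product.
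\end{proof}

Finally, write $\|\cdot\|_1$ for the trace norm. If $\sum_\lambda d_\lambda\|\widehat\mu(\lambda)\|_1$ is finite, then by the Peter--Weyl theorem $\mu$ has the continuous density $f(U)=\sum_\lambda d_\lambda\Tr[\widehat\mu(\lambda)\rho_\lambda(U)\ct]$. In that case
\begin{equation}\label{eq:inversion}
\sup|f-1|\leq\sum_{\lambda\neq0}d_\lambda\|\widehat\mu(\lambda)\|_1\leq\sum_{\lambda\neq0}d_\lambda^2\|\widehat\mu(\lambda)\| .
\end{equation}

\section{Fourier Decay Bound}\label{sect:decay}

This section proves Theorem~\ref{thm:decay}. Fix a representation $\rho$, let $p=1/320$, and define
\[
\Phi_A=\Big(I+\frac{\Omega_A}{K\cdot15^{|A|}}\Big)^{-p}.
\]
The core of the proof is an operator inequality for a single gate.

\begin{lemma}\label{lem:key}
If the absolute constant $K$ is large enough, then for every $A\subseteq[n]$, $i\in A$ and $j\notin A$,
\[
\E_g\big[\rho(g)\,\Phi_A\,\rho(g)\ct\big]\preceq\Phi_{A\cup\{j\}},
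\]
where $g$ is a Haar random unitary on qubits $i$ and $j$.
\end{lemma}

We first deduce the theorem from the lemma, and then prove the lemma in three stages.

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
If $S$ is disjoint from $A$ or contained in $A$, then $\Pi_S$ commutes with $\Phi_A$, so $\Pi_S\Phi_A\Pi_S\preceq\Phi_A$. Now suppose that $i\in S\cap A$ and $j\in S\setminus A$. We have $\Pi_S\rho(g)=\Pi_S$ for every $g$ on $\{i,j\}$, so Lemma~\ref{lem:key} gives $\Pi_S\Phi_A\Pi_S\preceq\Pi_S\Phi_{A\cup\{j\}}\Pi_S$. Adding the qubits of $S\setminus A$ one at a time, we get
\[
\Pi_S\Phi_A\Pi_S\preceq\Pi_S\Phi_{A\cup S}\Pi_S\preceq\Phi_{A\cup S}\qquad\text{whenever }S\cap A\neq\emptyset .
\]

We bound $\widehat\mu(\rho)\ct\widehat\mu(\rho)=\Pi_{S_1}\cdots\Pi_{S_m}\cdots\Pi_{S_1}$ from the middle outward, following a scan that ends with $A=[n]$. Before any gate is absorbed, we bound the middle product by $I$. For the first absorbed gate $S$ we have $\Pi_S\preceq\Phi_S$, because $\Omega_S$ vanishes on the range of $\Pi_S$. From then on, the inequalities above keep the middle product below $\Phi_A$, where $A$ is the current set of the scan. The final bound $\Phi_{[n]}$ is the scalar in the theorem.
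\end{proof}

\subsection{One Gate Acting on a Fixed Operator}

Let $\sigma_1,\ldots,\sigma_{15}$ be the non-identity Pauli strings on two qubits. We use them as an orthonormal basis to identify the traceless Hermitian $4\times4$ matrices with $\R^{15}$. For $g\in\ugrp(4)$, let $Q_g$ be the orthogonal projector of $\R^{15}$ onto the three-dimensional space $g\,(\mathrm{span}\{X,Y,Z\}\otimes I)\,g\ct$. In this subsection $g$ is Haar random. The conjugation action on $\R^{15}$ is irreducible, so $\E\,Q_g=I/5$.

\begin{lemma}\label{lem:classical}
For every unit vector $\xi\in\R^{15}$, we have $\E\,\|Q_g\xi\|^{-1/10}\leq14^{1/20}$.
\end{lemma}
\begin{proof}
By Fatou's lemma we may assume that the matrix $\xi$ has distinct eigenvalues. The number $r=\|Q_g\xi\|$ is the length of the vector of coefficients of $X\otimes I$, $Y\otimes I$ and $Z\otimes I$ in $g\ct\xi g$. The distribution of this vector is rotation invariant. Its last coordinate $x$ is therefore distributed as $ru$, where $u$ is uniform on $[-1,1]$ and independent of $r$. Hence
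\begin{equation}\label{eq:rx}
\E\,x^2=\tfrac1{15},\qquad\E\,r^{-1/10}=\tfrac9{10}\,\E\,|x|^{-1/10}.
\end{equation}

We use the following theorem of Baryshnikov \cite{Bar01}. For a Haar random conjugate of a Hermitian matrix with distinct eigenvalues, the joint distribution of the eigenvalues of its proper upper-left corners is uniform on the convex polytope given by the interlacing inequalities. Since $\xi$ is traceless, $x$ is half the trace of the upper-left $2\times2$ corner of $g\ct\xi g$. Thus $x$ is a linear function of a uniform point of a convex body, and has a log-concave density by the Brunn--Minkowski inequality. As $x$ is symmetric, the density $F$ of $|x|$ on $(0,\infty)$ is log-concave too.

We compare $F$ with $F_0(z)=\sqrt{30}\,e^{-\sqrt{30}z}$ by a standard crossing argument (compare \cite{Bor73}). Both have mass $1$ and second moment $1/15$. The set $\{F>F_0\}$ is an interval, because $\log(F/F_0)$ is concave. Unless $F=F_0$ almost everywhere, its endpoints satisfy $0<z_1<z_2<\infty$, since a single sign change would make the second moments differ. Choose $\alpha,\beta$ so that $z^{-1/10}-\alpha-\beta z^2$ vanishes at $z_1$ and $z_2$. This function is convex in $z^2$, so it is non-positive between these points and non-negative elsewhere. Its integral against $F-F_0$ is therefore non-positive, which gives
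\[
\E\,|x|^{-1/10}\leq\int_0^\infty z^{-1/10}F_0(z)\dd z=\Gamma(0.9)\cdot30^{1/20}.
\]
By \eqref{eq:rx}, $\E\,r^{-1/10}\leq\Gamma(1.9)\cdot30^{1/20}$. Finally, $\Gamma(1.9)<0.962$ and $30\cdot0.962^{20}<14$.
\end{proof}

\begin{corollary}\label{cor:classical}
Let $m_0\geq0$, and let $m$ be a real positive semidefinite $15\times15$ matrix with $m_0+\Tr m=1$. Put $y_g=m_0+\Tr[Q_gm]$. Then for all $a>0$ and $0<\theta\leq1/20$,
\[
\E\,(a+y_g)^{-\theta}\leq(a+1/14)^{-\theta}.
\]
\end{corollary}
\begin{proof}
Diagonalizing $m$ writes $y_g$ as a fixed convex combination of $1$ and of quantities $\|Q_g\xi\|^2$ with $\|\xi\|=1$. Convexity and Lemma~\ref{lem:classical} give $\E\,y_g^{-1/20}\leq14^{1/20}$. The function $\psi(z)=(a+z^{-20})^{-1/20}$ has derivative $(1+az^{20})^{-21/20}$, so it is increasing and concave. Jensen's inequality applied to $\psi(y_g^{-1/20})$ proves the case $\theta=1/20$. A second application of Jensen's inequality gives the smaller exponents.
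\end{proof}

\subsection{Almost Commuting Observables}

The next lemma turns any state, after a mild random rotation, into a mixture of approximate joint eigenvectors. The construction is the Gaussian-pointer joint measurement of Arthurs and Kelly \cite{AK65}, applied to several observables.

\begin{lemma}\label{lem:pointer}
Let $\eta>0$, and let $M_1,\ldots,M_s$ be Hermitian operators on a finite-dimensional Hilbert space with $\|[M_a,M_b]\|\leq\eta$ for all $a,b$. Let $z\in\R^s$ have independent centered Gaussian coordinates of variance $1/\eta$, and write $z\cdot M=\sum_az_aM_a$. For every unit vector $v$ there is a random unit vector $w$ such that
\begin{align}
\E\,ww\ct&=\E_z\big[e^{iz\cdot M}vv\ct e^{-iz\cdot M}\big],\label{eq:mixture}\\
\E\,\big\|(M_a-\ip w{M_aw})w\big\|^2&\leq(s+1)^2\eta\qquad\text{for every }a.\label{eq:variance}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi$ be the square root of the density of $z$, and put $\Psi(z)=\varphi(z)e^{iz\cdot M}v$. Let $\widehat\Psi(y)=(2\pi)^{-s/2}\int e^{-iz\cdot y}\Psi(z)\dd z$. Draw $y\in\R^s$ with density $\|\widehat\Psi(y)\|^2$, and set $w=\widehat\Psi(y)/\|\widehat\Psi(y)\|$. Plancherel's theorem gives \eqref{eq:mixture}.

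By Duhamel's formula,
\[
-i\partial_ae^{iz\cdot M}=\Big(\int_0^1e^{iuz\cdot M}M_ae^{-iuz\cdot M}\dd u\Big)e^{iz\cdot M}.
\]
The integral differs from $M_a$ by at most $\|[z\cdot M,M_a]\|\leq\eta\sum_b|z_b|$ in norm. Using Plancherel's theorem again,
\[
\big(\E\,\|(y_a-M_a)w\|^2\big)^{1/2}=\|(-i\partial_a-M_a)\Psi\|_{L^2}
\leq\|\partial_a\varphi\|_{L^2}+\eta\sum_b(\E\,z_b^2)^{1/2}=\big(\tfrac12+s\big)\sqrt\eta .
\]
Replacing the scalar $y_a$ by $\ip w{M_aw}$ can only decrease the left side, which proves \eqref{eq:variance}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $k=|A|$ and $B=A\cup\{j\}$. Each eigenspace of $\Omega_B$ is invariant under $\rho(g)$ and under all $L_P$ with $P\in\mc P_B$. We may therefore restrict to one eigenspace, where $\Omega_B=\omega I$. If $\omega=0$, both sides of the lemma equal $I$, so assume $\omega>0$. Put
\[
\delta=\frac{K\cdot15^k}{\omega},\qquad T_g=\frac1\omega\,\rho(g)\Omega_A\rho(g)\ct .
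\]
Fix a unit vector $v$ in the eigenspace. Let $T$ be the real random variable obtained by drawing $g$ and then measuring the observable $T_g$ in the state $v$. After dividing by $\delta^p$, the inequality to be proved reads
\begin{equation}\label{eq:goal}
\E\,(\delta+T)^{-p}\leq(\delta+1/15)^{-p}.
\end{equation}

Place $\sigma_1,\ldots,\sigma_{15}$ on the qubits $(i,j)$. Let $W$ range over all $4^{k-1}$ Pauli strings on $A\setminus\{i\}$, including the identity, and abbreviate $L_{\sigma_\alpha\otimes W}$ to $L_{\alpha W}$. Define
\[
M_0=\frac1\omega\,\Omega_{A\setminus\{i\}},\qquad
M_{\alpha\beta}=\frac1{2\omega}\sum_W\big(L_{\alpha W}L_{\beta W}+L_{\beta W}L_{\alpha W}\big).
\]
As $M_{\alpha\beta}=M_{\beta\alpha}$, this is a list of $121$ Hermitian operators. Sorting the Pauli strings by their restriction to $\{i,j\}$ gives
\begin{equation}\label{eq:decomp}
M_0+\sum_\alpha M_{\alpha\alpha}=I,\qquad T_g=M_0+\sum_{\alpha,\beta}(Q_g)_{\alpha\beta}M_{\alpha\beta}.
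\end{equation}

\begin{proposition}\label{prop:comm}
Any two of these operators have a commutator of norm at most $\eta:=2^{k+2}/\sqrt\omega$.
\end{proposition}
\begin{proof}
Conjugation by a unitary on $A\setminus\{i\}$ acts orthogonally on the real span of the strings $W$, and so it fixes each $M_{\alpha\beta}$. Hence $M_{\alpha\beta}$ commutes with $L_P$ for $P\in\mc P_{A\setminus\{i\}}$, and therefore with $M_0$.

For the other pairs, it suffices to bound $\sum_{W,W'}[L_{\alpha W}L_{\beta W},L_{\alpha'W'}L_{\beta'W'}]$ in norm by $2^{k+2}\omega^{3/2}$. Expand each term by the identity
\[
[ab,cd]=a[b,c]d+ac[b,d]+[a,c]db+c[a,d]b .
\]
The commutator of two Pauli strings is either zero or a non-identity Pauli string times $\pm2i$. We thus get four sums of the form
\[
\sum_{W,W'}c_{W,W'}\,L_{P_1}L_{P_2}L_{P_3},\qquad|c_{W,W'}|\leq2,
\]
from which we omit the terms with a zero coefficient. In each sum, the restrictions of $P_1,P_2,P_3\in\mc P_B$ to $A\setminus\{i\}$ are $W$, $W'$ and $WW'$ up to phase, in a fixed order. Any two of these determine $(W,W')$. So each pair $(P_2,P_3)$ occurs at most once, and each $P_1$ occurs at most $4^{k-1}$ times.

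Every vector $u$ in the eigenspace satisfies $\sum_{P\in\mc P_B}\|L_Pu\|^2=\omega\|u\|^2$. By the Cauchy--Schwarz inequality, the matrix element of one of the four sums between unit vectors $u$ and $u'$ has absolute value at most
\[
2\Big(\sum_{W,W'}\|L_{P_1}u\|^2\Big)^{1/2}\Big(\sum_{W,W'}\|L_{P_2}L_{P_3}u'\|^2\Big)^{1/2}
\leq2\,(4^{k-1}\omega)^{1/2}\,\omega=2^k\omega^{3/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:semi}
For all $a>0$ and $0<\theta\leq1/20$,
\[
\E\,(a+T)^{-\theta}\leq(a+1/14)^{-\theta}+C\sqrt\eta\,a^{-1-\theta},
\]
where $C$ does not depend on $K$.
\end{proposition}
\begin{proof}
Let $h(y)=(a+y)^{-\theta}$. For positive semidefinite operators $H$ and $H'$,
\begin{equation}\label{eq:oplip}
\|h(H)-h(H')\|\leq a^{-1-\theta}\|H-H'\| .
\end{equation}
This follows from $h(y)=\Gamma(\theta)^{-1}\int_0^\infty u^{\theta-1}e^{-u(a+y)}\dd u$ and $\|e^{-uH}-e^{-uH'}\|\leq u\|H-H'\|$.

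Apply Lemma~\ref{lem:pointer} to $v$ and the $121$ operators, obtaining a random vector $w$ independent of $g$. By \eqref{eq:decomp}, $T_g$ is a linear combination of these operators with bounded coefficients. Therefore $\E_z\|e^{-iz\cdot M}T_ge^{iz\cdot M}-T_g\|\leq C\sqrt\eta$. With \eqref{eq:mixture} and \eqref{eq:oplip}, this gives
\[
\big|\ip v{h(T_g)v}-\E_w\ip w{h(T_g)w}\big|\leq C\sqrt\eta\,a^{-1-\theta}.
\]
Next, let $y_g=\ip w{T_gw}$. The spectral theorem and \eqref{eq:variance} give
\[
\E_w\big|\ip w{h(T_g)w}-h(y_g)\big|\leq a^{-1-\theta}\,\E_w\|(T_g-y_g)w\|\leq C\sqrt\eta\,a^{-1-\theta}.
\]

For fixed $w$, set $m_0=\ip w{M_0w}$ and $m_{\alpha\beta}=\ip w{M_{\alpha\beta}w}$. The matrix $m$ is the real part of a sum of Gram matrices, so it is positive semidefinite, and $m_0\geq0$. By \eqref{eq:decomp}, we have $m_0+\Tr m=1$ and $y_g=m_0+\Tr[Q_gm]$. Corollary~\ref{cor:classical} now gives $\E_g\,h(y_g)\leq h(1/14)$, and the claim follows on averaging over $w$.
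\end{proof}

We finish the proof of \eqref{eq:goal} by considering two cases.

\paragraph{Low frequencies: $\delta\geq1$.}
Since $0\preceq\Omega_A\preceq\Omega_B$, we have $0\leq T\leq1$. By \eqref{eq:decomp}, $\E_gT_g=M_0+(I-M_0)/5\succeq I/5$, so $\E\,T\geq1/5$. The function $h(y)=(\delta+y)^{-p}$ is convex and decreasing. It lies below its chord on $[0,1]$ and above its tangent at $0$, so
\[
\E\,h(T)\leq h(0)-\frac{h(0)-h(1)}5\leq h(0)-\frac p5(\delta+1)^{-1-p}\leq h(0)-\frac p{15}\delta^{-1-p}\leq h(1/15).
\]
The third inequality uses $(1+1/\delta)^{1+p}\leq3$.

\paragraph{High frequencies: $\delta<1$.}
Let $b=(\delta/K)^{1/16}<1$. Since $\omega=K\cdot15^k/\delta$, we have $\eta\leq4b^8$. For $a\geq b^2$, the error term in Proposition~\ref{prop:semi} is thus at most $Cb$. Taking $a=b^2$ and $\theta=1/20$, Markov's inequality gives
\[
\Pr[T<b]\leq(2b)^{1/20}\,\E\,(b^2+T)^{-1/20}\leq Cb^{1/20}=C(\delta/K)^p .
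\]
When $T\geq b$, we have $\delta+b^2+T\leq(1+b)(\delta+T)$. Applying Proposition~\ref{prop:semi} again, now with $a=\delta+b^2$ and $\theta=p$, we obtain
\begin{align*}
\E\,(\delta+T)^{-p}&\leq(1+b)\,\E\,(\delta+b^2+T)^{-p}+\delta^{-p}\Pr[T<b]\\
&\leq(\delta+1/14)^{-p}+Cb+CK^{-p}.
\end{align*}
Here $b\leq K^{-p}$, and $C$ does not depend on $K$. On the other hand, for $\delta<1$ the mean value theorem gives $(\delta+1/15)^{-p}-(\delta+1/14)^{-p}\geq p/840$. So \eqref{eq:goal} holds once $K$ is a sufficiently large absolute constant. This proves Lemma~\ref{lem:key}.\qed

\section{Uniform Mixing of Random Circuits}\label{sect:mixing}

\subsection{Summing the Fourier Series}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging consecutive disjoint gates does not change the circuit. Hence $\widehat\mu(\lambda)$ is a product of $R$ Fourier coefficients of spanning circuits and of some further projectors. Put $\tau=K(15/4)^n\geq1$. By Theorem~\ref{thm:decay} and Lemma~\ref{lem:count}, every balanced $\lambda$ of degree $t$ satisfies
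\[
\|\widehat\mu(\lambda)\|\leq(1+t/\tau)^{-pR/2}.
\]
Bernoulli's inequality gives $1+t/j\leq(1+t/\tau)^{1+\tau/j}$. Moreover,
\[
\sum_{j=1}^{N^2-1}\Big(1+\frac\tau j\Big)\leq4^n+K(15/4)^n(1+n\ln4)\leq C_0\cdot4^n
\]
for an absolute constant $C_0$. This is the step that needs $15<16$. By Lemma~\ref{lem:count},
\[
\sum_{\lambda\neq0}d_\lambda^2\|\widehat\mu(\lambda)\|\leq\sum_{t\geq1}(1+t/\tau)^{2C_04^n-pR/2}.
\]
Let $\kappa=pR/4$. If $R\geq C\cdot4^n$ with $C$ large enough, then $\kappa\geq2C_04^n$ and $\kappa\geq3\tau$. Comparing with an integral, the last sum is at most
\[
\sum_{t\geq1}(1+t/\tau)^{-\kappa}\leq(1+1/\tau)^{-\kappa}\Big(1+\frac{\tau+1}{\kappa-1}\Big)\leq2e^{-\kappa/(2\tau)}\leq e^{-\kappa/(4\tau)} .
\]
The theorem follows from \eqref{eq:inversion}, with $c=p/(16K)$.
\end{proof}

\subsection{Periodic Architectures}

A horizontal slab of a one-dimensional brickwork circuit is spanning only if it has $\Omega(n)$ layers. Cutting along lightcones instead avoids this loss.

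\begin{lemma}\label{lem:periodic}
An architecture consisting of $J\geq n$ repetitions of a sequence of gates that connects all $n$ qubits has $J-n+1$ rounds.
\end{lemma}
\begin{proof}
For $1\leq r\leq J$, let $\mc G_r$ be the set of gates absorbed when the scan of Definition~\ref{def:rounds} starts from qubit $1$ at the end of period $r$. These sets increase with $r$. Each is closed under the past: if a gate lies in $\mc G_r$, so does every earlier gate that shares a qubit with it. By exchanging disjoint gates, we can therefore list the circuit as
\[
\mc G_1,\quad\mc G_2\setminus\mc G_1,\quad\ldots,\quad\mc G_J\setminus\mc G_{J-1},\quad\text{the remaining gates}.
\]
We show that $\mc G_r\setminus\mc G_{r-1}$ is spanning for every $r\geq n$.

By connectivity, a scan gains at least one qubit in each period until it has them all. So $\mc G_{r-1}$ touches every qubit. By periodicity, $\mc G_r$ contains the translate of $\mc G_{r-1}$ by one period. For each qubit, the translate of the last gate of $\mc G_{r-1}$ on that qubit lies in $\mc G_r\setminus\mc G_{r-1}$. Thus this piece touches every qubit.

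A gate of the piece either acts on qubit $1$ or shares a qubit with a later gate of $\mc G_r$. In the second case the later gate also belongs to the piece, because $\mc G_{r-1}$ is closed under the past. By backward induction, the scan from qubit $1$ inside the piece absorbs all of its gates. It therefore ends with $A=[n]$.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
Consider a circuit of independent Haar random two-qubit gates with a fixed architecture. Suppose that $m$ gates cross a cut that separates $a$ qubits from the other $n-a$, where $0<a<n$. If the circuit has a density in $L^q$ for some $q\in(1,\infty]$, then
\[
9m\geq(1-1/q)(4^a-1)(4^{n-a}-1).
\]
\end{proposition}
\begin{proof}
The unitaries that are tensor products across the cut form a closed subgroup $\mc H$ of $\ugrp(N)$. Its dimension is $4^a+4^{n-a}-1$, so its codimension is $\ell=(4^a-1)(4^{n-a}-1)$. In particular, the product gates have codimension $9$ in $\ugrp(4)$. The existence of a density forces $m\geq1$.

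Let $\delta\to0$ with the architecture fixed, and allow implicit constants to depend on the architecture. With probability $\Omega(\delta^{9m})$, each of the $m$ crossing gates is within $\delta$ of a product gate in operator norm. The circuit then lies in the $m\delta$-neighborhood of $\mc H$, which has Haar measure $O(\delta^\ell)$. By H\"older's inequality, a density in $L^q$ gives this neighborhood probability $O(\delta^{(1-1/q)\ell})$. Comparing exponents proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
If $D\geq CL\cdot4^n$, Lemma~\ref{lem:periodic} provides $\lfloor D/L\rfloor-n+1\geq D/(2L)$ rounds, and Theorem~\ref{thm:main} applies. For the second part, use Proposition~\ref{prop:lower} with $a=1$ and $m\leq D$. A brickwork circuit in a fixed dimension has $L=O(1)$, which gives the last assertion.
\end{proof}

\begin{remark}
The lower bound also shows that the exponent in Theorem~\ref{thm:decay} is optimal up to a constant factor. Suppose that the spanning architecture $\{1,2\},\{2,3\},\ldots,\{n-1,n\}$ satisfied $\|\widehat\mu(\lambda)\|=O_n(\omega_\lambda^{-p_n})$ with $p_n\to\infty$. By Lemma~\ref{lem:count} and \eqref{eq:inversion}, $o(4^n)$ repetitions would then have a bounded density, contrary to Proposition~\ref{prop:lower}.
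\end{remark}

\section{Applications}\label{sect:app}

Both applications use the probability densities
\[
k_t(U)=\frac{|\Tr U|^{2t}}{\int|\Tr V|^{2t}\dd\haar(V)} .
\]
The function $|\Tr U|$ attains its maximum exactly at the scalar matrices, so $k_t$ concentrates on them as $t\to\infty$.

\subsection{Designs of All Orders}

For a distribution $\nu$ on $\ugrp(N)$, let $\mc M^{(t)}_\nu$ be the channel $H\mapsto\E_{U\sim\nu}\,U^{\otimes t}H(U\ct)^{\otimes t}$. Following \cite{BHH16}, $\mu$ is a \emph{unitary $t$-design with relative error $\eps$} if both of the maps
\[
(1+\eps)\mc M^{(t)}_\haar-\mc M^{(t)}_\mu\qquad\text{and}\qquad\mc M^{(t)}_\mu-(1-\eps)\mc M^{(t)}_\haar
\]
are completely positive. Theorem~\ref{thm:design} is the combination of Theorem~\ref{thm:tight} with the next lemma.

\begin{lemma}
Let $\mu$ be invariant under global phases. Then $\mu$ is a $t$-design with relative error $\eps$ for all $t$ if and only if it has a density $f$ with $|f-1|\leq\eps$ almost everywhere.
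\end{lemma}
\begin{proof}
If $|f-1|\leq\eps$, the two maps above are integrals of unitary channels with non-negative weights, and so they are completely positive.

Conversely, $\E_{U\sim\nu}|\Tr V\ct U|^{2t}$ is the quadratic form of the Choi matrix of $\mc M^{(t)}_\nu$ at the vectorization of $V^{\otimes t}$. The design property therefore implies that $F_t(V)=\E_{U\sim\mu}\,k_t(V\ct U)$ lies in $[1-\eps,1+\eps]$ for every $V$. The function $F_t$ is the density of $UW\ct$, where $U\sim\mu$ and $W$ is independent with density $k_t$. Since $W$ concentrates on the scalars and $\mu$ is phase invariant, these distributions converge weakly to $\mu$. Hence $(1-\eps)\haar\leq\mu\leq(1+\eps)\haar$ as measures.
\end{proof}

\subsection{Cutoff with a Constant Window}

The open one-dimensional brickwork circuit alternates between the layers $\{1,2\},\{3,4\},\ldots$ and $\{2,3\},\{4,5\},\ldots$, starting with the first. In a given representation, their averages are orthogonal projectors $\Pi_{\mathrm o}$ and $\Pi_{\mathrm e}$. Baer and Haah \cite[Theorem 1.3]{BH26} prove that there is an absolute constant $\gamma>0$ such that
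\begin{equation}\label{eq:gap}
\|\Pi_{\mathrm e}\Pi_{\mathrm o}\|\leq e^{-\gamma}
\end{equation}
in every nontrivial irreducible representation of $\mathrm{SU}(2^n)$. This includes $\rho_\lambda$ for every balanced $\lambda\neq0$.

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
Let $s_{\lambda,i}$ be the singular values of $\Pi_{\mathrm e}\Pi_{\mathrm o}$ in $\rho_\lambda$. For $D\geq2$, the coefficient $\widehat\mu_D(\lambda)$ is an alternating product of $D$ projectors, so its singular values are $s_{\lambda,i}^{D-1}$. Define
\[
\Sigma(D)=\sum_{\lambda\neq0}d_\lambda\sum_is_{\lambda,i}^{D-1}\in[0,\infty].
\]
By \eqref{eq:inversion} and \eqref{eq:gap},
\begin{equation}\label{eq:sigma}
\Delta(D)\leq\Sigma(D),\qquad\Sigma(D+s)\leq e^{-\gamma s}\Sigma(D).
\end{equation}

We claim that $\Delta(D)=\Sigma(D)$ for odd $D\geq3$. For such $D$, the matrix $\widehat\mu_D(\lambda)=(\Pi_{\mathrm o}\Pi_{\mathrm e}\Pi_{\mathrm o})^{(D-1)/2}$ is positive semidefinite. The function $|\Tr U|^{2t}$ is the character of a representation, so $k_t=\sum_\lambda c_{t,\lambda}\,d_\lambda\Tr\rho_\lambda$ with $c_{t,\lambda}\geq0$ and $c_{t,0}=1$. As $k_t$ concentrates on the scalars, $c_{t,\lambda}\to1$ for each balanced $\lambda$. Now
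\[
\Delta(D)\geq\int k_t\dd\mu_D-1=\sum_{\lambda\neq0}c_{t,\lambda}\,d_\lambda\Tr\widehat\mu_D(\lambda),
\]
and Fatou's lemma gives $\Delta(D)\geq\Sigma(D)$. This proves the claim.

Let $D_n$ be the least odd $D\geq3$ with $\Delta(D)\leq1$. Theorem~\ref{thm:tight} gives $D_n\leq C\cdot4^n$. At most $\lceil D_n/2\rceil$ gates cross the middle bond, so Proposition~\ref{prop:lower} with $q=\infty$ and $a=\lfloor n/2\rfloor$ gives $D_n\geq(2/9-o(1))4^n$. By the claim and \eqref{eq:sigma}, we have $\Delta(D_n+s)\leq e^{-\gamma s}$.

For odd $D$ with $3\leq D\leq D_n-2$, the same facts and the minimality of $D_n$ give
\[
\Delta(D)=\Sigma(D)\geq e^{\gamma(D_n-2-D)}\,\Sigma(D_n-2)\geq e^{\gamma(D_n-2-D)}.
\]
Adding a layer averages the density over translates, so $\Delta$ is non-increasing. For even $D\leq D_n-3$ we thus have $\Delta(D)\geq\Delta(D+1)\geq e^{\gamma(D_n-3-D)}$. Finally, $\Delta(1)=\infty$ because $n\geq3$. These cases cover $D=D_n-s$ for all $3\leq s<D_n$.
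\end{proof}

\end{document}
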